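\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
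\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf On the Impossibility of Sampling from\\ an Estimated Score and Its Training Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sampling when one is given an estimate of the score function together with the data on which it was trained. Cao, Chen, Sridharan and Wu showed that Langevin dynamics started at the training data can fail even if the $L^p$ error of the estimate is exponentially small in the dimension $d$. We show that every algorithm can fail. The targets are strongly log-concave with condition number arbitrarily close to one, the estimate is Lipschitz, and the algorithm may read the whole estimate and use unlimited time. We also find the accuracy at which sampling becomes possible. With $d^k$ training samples, the critical $L^p$ error is $\exp(-\Theta(d/(pk^2)))$, and below it Langevin dynamics succeeds from a suitable initialization. Finally, for the Gaussian target we extend the earlier lower bound for Langevin dynamics to exponentially many samples and to all time horizons.
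\end{abstract}

\section{Introduction}\label{sec:intro}

A simple approach to generative modeling is to estimate the score function $\nabla\log\pi$ of a target $\pi$ on $\R^d$ from samples $x_1,\dots,x_n$, and then to run Langevin dynamics with the estimate $\hat s$. Score matching controls the error of $\hat s$ only on average over $\pi$, so the starting point matters. \citet{KV23} and \citet{KLV24} proved that a small $L^2(\pi)$ error is enough when the dynamics starts at samples from $\pi$ that are \emph{fresh}, that is, independent of $\hat s$.

The main theorem of \citet[Theorem 7]{CCSW26} shows that freshness cannot be dropped from this guarantee. For $\pi=N(0,I_d)$ and $n=\poly(d)$, they build from the samples a Lipschitz estimate with $L^p$ error $e^{-\Omega(d)}$. Langevin dynamics started at those samples stays at Total Variation (TV) distance $1-e^{-\Omega(d)}$ from $\pi$ up to time $e^{cd}$.

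\textbf{Our focus:} That theorem concerns one algorithm, and its instance is easy for others. The estimate is wrong only in small balls around the samples, so one can add noise to the starting point. One can also fit a Gaussian to the data and discard $\hat s$. This leaves open whether the difficulty lies in the algorithm or in the information it receives.
\begin{center}
\textbf{Main Question:} \emph{Can any algorithm sample from a well-conditioned target, given an $L^p$-accurate score estimate and its training data? How accurate must the estimate be?}
\end{center}
To our knowledge this question has not been answered. The closest work is the following.
\begin{itemize}
\item \citet{GTYZ26} prove a lower bound against all algorithms that see \emph{only} $\hat s$. It shows that the sub-Gaussian error condition of \citet{YW26} cannot be replaced by a moment condition. They construct one vector field that is accurate for two distant Gaussians, and we borrow the idea of making one field accurate for several targets. However, a single training sample distinguishes their two targets, so their bound does not apply to our setting.
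\item \citet{LLT22} show that Langevin dynamics tolerates $L^2$ error from a warm start. From a generic start their condition asks for error $e^{-O(d)}$. The proof of our positive result uses their coupling argument.
\item Learning from samples alone has been studied in the regime where $n$ is subexponential in $d$. \citet{BK25} obtain rates governed by $\log n/\log d$ for Lipschitz regression under log-concave measures. The preprint \citep{Sep26} compares learning a distribution with learning its score. It obtains sample sizes of the form $d^{\Theta(\sqrt d)}$, and it discusses a related bound for a learner with additional information. Its hard instances, like ours, are nearly Gaussian laws that low-degree statistics cannot detect. A lower bound for learning from samples does not by itself answer the Main Question, because our algorithms also know the true score outside a set of exponentially small mass.
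\end{itemize}

\subsection{Main Results}
Let $\cP_\delta$ be the class of targets $\pi\propto e^{-V}$ with $(1-\delta)I_d\preceq\nabla^2V\preceq(1+\delta)I_d$. For $n\ge d\ge2$, put
\begin{equation}\label{eq:Delta}
k:=\frac{\log n}{\log d},\qquad \Delta:=\frac{\delta^2d}{k^2}.
\end{equation}
For fixed $\delta$ and $n=\poly(d)$, we have $k=O(1)$ and $\Delta=\Theta(d)$. We prove three results.
\begin{enumerate}
\item \textbf{Theorem \ref{thm:gauss}, Subsection \ref{sub:gauss}:} For the Gaussian target, the lower bound of \citet{CCSW26} holds for $n\le e^{Kd}$ with any constant $K$, and at every time $T\ge0$.
\item \textbf{Theorem \ref{thm:main}, Subsection \ref{sub:main}:} There is a random target in $\cP_\delta$ and an $O(k)$-Lipschitz estimate with $L^p$ error at most $\sqrt d\,e^{-c\Delta/p}$ on which \emph{every} algorithm has TV error at least $1-e^{-c\Delta}$. The algorithm receives all $n$ samples and the entire function $\hat s$.
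\item \textbf{Theorem \ref{thm:upper}, Subsection \ref{sub:upper}:} Both exponents in Theorem \ref{thm:main} are optimal up to constants. In particular, $L^p$ error $e^{-C\Delta/p}/\poly(d)$ suffices for discretized Langevin dynamics with an initialization learned from the training data.
\end{enumerate}

\paragraph{Significance of our results:} Theorem \ref{thm:main} is the main result. For $n=\poly(d)$ it has the quantitative features of the theorem of \citet{CCSW26}: score error $e^{-\Omega(d)}$, TV error $1-e^{-\Omega(d)}$, and a Lipschitz constant independent of $d$. Its conclusion covers every initialization, step size and time horizon, as well as Metropolis corrections, tempering, and retraining on the same data. Thus, if $L^p$ accuracy is all that is known about the error, no polynomial number of training samples can do the job of a constant number of fresh ones.

The theorem also sharpens the comparison with diffusion models. Inverse-polynomial accuracy of the scores at all noise levels suffices for sampling \citep{CCLLSZ23}, however the estimates depend on the data. Exponentially small error at noise level zero does not suffice, even with the data in hand.

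\section{Background and Notation}\label{sec:background}

\paragraph{Notation:} We write $\gamma=N(0,I_d)$, $\bx=(x_1,\dots,x_n)$, and $\bar y=y/\|y\|$ for $y\ne0$. The law of $X$ is $\cL(X)$, and $\nu(f)=\int f\,\dd\nu$. Norms are Euclidean for vectors and tensors, and are operator norms for derivatives unless marked $F$ (Frobenius). The letters $C,c$ denote positive constants that may change between lines. The $L^p$ error of $\hat s$ is $\|\hat s-\nabla\log\pi\|_{L^p(\pi)}$.

\subsection{Langevin Dynamics}
Langevin dynamics driven by a Lipschitz field $\hat s$ is the solution of
\begin{equation}\label{eq:LD}
\dd X_t=\hat s(X_t)\,\dd t+\sqrt2\,\dd B_t .
\end{equation}
If $\hat s$ is the score of a probability density, then that density is invariant. \emph{Data-based initialization} means $X_0\sim\frac1n\sum_i\delta_{x_i}$. The Unadjusted Langevin Algorithm (ULA) with step size $\eta$ is
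\[
X_{j+1}=X_j+\eta\,\hat s(X_j)+\sqrt{2\eta}\,\xi_j,\qquad \xi_j\sim\gamma\text{ independent}.
\]

\subsection{Targets and Samplers}
Formally, for $\delta\in(0,1)$ the class $\cP_\delta$ consists of the laws $\pi\propto e^{-V}$ such that $V\in C^1$ and $y\mapsto\nabla V(y)-y$ is $\delta$-Lipschitz. Every strongly log-concave law with Lipschitz score belongs to some $\cP_\delta$ after rescaling.

\begin{definition}[Sampler]
A \emph{sampler} is a Markov kernel $\cA$ that takes training data $\bx$ and a continuous function $\hat s:\R^d\to\R^d$ and returns a point of $\R^d$. We write $\cA(\bx,\hat s)$ for the law of its output given its input.
\end{definition}

There is no restriction on time or on the number of evaluations of $\hat s$. As in \citet{KLV24} and \citet{CCSW26}, we compare $\pi$ with the law of the output \emph{conditional on the data}. Without this conditioning, returning $x_1$ would count as exact sampling.

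\section{Main Results}\label{sec:results}

\subsection{Data-based initialization at all time horizons}\label{sub:gauss}
We begin in the setting of \citet{CCSW26}. A Gaussian sample of size $n\le e^{Kd}$ satisfies the norm condition below with probability at least $1-e^{-d}$.

\begin{theorem}[Gaussian Target]\label{thm:gauss}
For every $K\ge1$ there is $L=L(K)$ with the following property. Let $d\ge1$, $n\le e^{Kd}$, and let $x_1,\dots,x_n$ be any points of norm at most $4\sqrt{Kd}$. Then there is an $L$-Lipschitz field $\hat s$, which is the score of a probability density, such that:
\begin{enumerate}
\item Accuracy: $\|\hat s-\nabla\log\gamma\|_{L^p(\gamma)}\le L\sqrt d\,e^{-d/p}$ for all $p\ge1$.
\item Failure at all times: the solution of \eqref{eq:LD} with data-based initialization satisfies
\[
\TV(\cL(X_T),\gamma)\ge1-3e^{-d}\qquad\text{for every }T\ge0 .
\]
\end{enumerate}
\end{theorem}

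Like \citet{CCSW26}, we put a well around each sample. We make the wells deep enough to carry the invariant measure, and we use invariance in place of a bound on exit times. The wells may overlap. The proof is in Subsection \ref{sub:pfgauss}.

\subsection{A lower bound for every sampler}\label{sub:main}
A bound against all samplers cannot use Gaussian targets, since these can be learned from $\poly(d)$ samples. An arbitrarily small perturbation of the Hessian is enough.

\begin{theorem}[Lower Bound for Every Sampler]\label{thm:main}
There are universal constants $C,c>0$ with the following property. Let $\delta\in(0,1)$ and $n\ge d\ge2$, and suppose that $\Delta\ge C$. Then there is a random triple $(\pi,\bx,\hat s)$, where $\pi\in\cP_\delta$ and $x_1,\dots,x_n$ are i.i.d.\ from $\pi$ conditionally on $\pi$, such that:
\begin{enumerate}
\item Accuracy: almost surely, for all $p\ge1$,
\[
\|\hat s-\nabla\log\pi\|_{L^p(\pi)}\le\sqrt d\,e^{-c\Delta/p}.
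\]
\item Failure of all samplers: for every sampler $\cA$, with probability at least $1-e^{-c\Delta}$,
\[
\TV\big(\cA(\bx,\hat s),\pi\big)\ge1-e^{-c\Delta}.
\]
\end{enumerate}
In addition, $\hat s$ is $Ck$-Lipschitz and is the score of a probability density.
\end{theorem}

The law of the triple does not depend on $\cA$, and $\cA$ may know this law. The full proof is in Subsection \ref{sub:pfmain}.

\medskip\noindent\textbf{Proof ideas of Theorem \ref{thm:main}:} We draw the data first and the target afterwards.

\textbf{Many targets explain the same data:} Take an even degree $q\asymp k$ and a variance $\lambda\asymp\Delta$. Let $g_1,\dots,g_M$ be independent Gaussian fields with covariance $\lambda\ip{\bar y}{\bar y'}^q$, where $M=e^{\Theta(\Delta)}$. These are spherical spin glass Hamiltonians \citep{CS92}. Consider the laws
\[
\pi_j(\dd y)\ \propto\ \exp\Big(g_j(y)+\lambda\sum_{i=1}^n\ip{\bar y}{\bar x_i}^q\Big)\gamma(\dd y).
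\]
The target is $\pi_J$ for a uniform index $J$. By Bayes' rule, $\bx$ is very nearly an i.i.d.\ sample from $\pi_J$. This reversal is the planting method from random constraint satisfaction \citep{AC08}.

\textbf{One estimate serves all of them:} The law $\pi_j$ is concentrated on a set $A_j$ where $g_j\approx\lambda$ and the other fields are much smaller. These sets are well separated, so we can define $\hat s=\nabla\log\pi_j$ on $A_j$ and interpolate in between. The pair $(\bx,\hat s)$ is independent of $J$. Hence any sampler lands in $A_J$ with probability at most $1/M$.

\textbf{Regularity:} At a typical point the Hessian of $g_j$ has norm of order $q\sqrt{\lambda/d}$, which explains the formula for $\Delta$. We cut off the field near atypical points, so that the target belongs to $\cP_\delta$ exactly. A final coupling makes the data exactly i.i.d.

\begin{remark}[Fixed Target]
For a given sampler, average over $\pi$ and over the auxiliary randomness in $\hat s$. This gives one fixed $\pi\in\cP_\delta$ and one deterministic map $\bx\mapsto\hat s$ for which both conclusions of Theorem \ref{thm:main} hold with $\bx\sim\pi^{\otimes n}$.
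\end{remark}

\subsection{A matching upper bound}\label{sub:upper}
The next result holds simultaneously for all accurate estimates, so $\hat s$ may depend on the data in any way.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\delta\in(0,1)$ and $n\ge d\ge2$. There is an initial law $\hat\nu$, computed from $\bx$ and $\delta$, with the following property. For every $\pi\in\cP_\delta$, with probability at least $1-2e^{-d}$ over $\bx\sim\pi^{\otimes n}$:
\begin{enumerate}
\item $\TV(\hat\nu,\pi)\le1-e^{-C(1+\Delta)}$.
\item For all $\varepsilon\in(0,\frac12]$, all $p\ge1$, and all measurable $\hat s$ with
\[
\|\hat s-\nabla\log\pi\|_{L^p(\pi)}\le(\varepsilon/d)^C\,e^{-C\Delta/p},
\]
ULA started from $\hat\nu$ satisfies $\TV(\cL(X_N),\pi)\le\varepsilon$. Here $N\le Cd\varepsilon^{-2}\log^2(d/\varepsilon)$, and $N$ and the step size depend only on $d,\varepsilon,\delta$.
\end{enumerate}
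The constant $C$ depends only on a lower bound for $1-\delta$. In particular it is universal for $\delta\le\frac12$.
\end{theorem}

The proof is in Section \ref{sec:pfupper}. The law $\hat\nu$ is found by exhaustive search, so the theorem bounds the number of score evaluations and not the running time. When $\Delta/\log d\to\infty$, the polynomial factors in Theorems \ref{thm:main} and \ref{thm:upper} are absorbed into the exponents, and we obtain the following.

\begin{corollary}[Critical Accuracy]
Fix $\delta\in(0,1)$ and $p\ge1$. Let $d\to\infty$ with $n\ge d$ and $\log n=o(\sqrt{d\log d})$. Call an $L^p$ error level tolerable if some sampler has TV error at most $\frac12$ with probability at least $\frac12$, for all targets in $\cP_\delta$ and all data-dependent estimates within that level. The supremum of the tolerable levels is
\[
\exp\Big(-\Theta\Big(\frac{\delta^2d}{p}\cdot\frac{\log^2d}{\log^2n}\Big)\Big),
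\]
with implied constants depending only on a lower bound for $1-\delta$.
\end{corollary}

\section{Conclusion}
An exponentially accurate score estimate and its training data need not determine even a nearly Gaussian target. We have found the accuracy at which they do, up to constants in the exponent. As in \citet{CCSW26}, our estimates are worst-case constructions, and we do not claim that a particular training procedure produces them. Two questions remain. The Lipschitz constant in Theorem \ref{thm:main} grows linearly with $\log n/\log d$, and we do not know whether this is necessary. We also do not know whether the initialization in Theorem \ref{thm:upper} can be computed in time $\poly(n,d)$.

\section{Technical Preliminaries}\label{sec:prelim}

A law $\nu\propto e^{-W}$ is \emph{$a$-strongly log-concave} if $W-a\|\cdot\|^2/2$ is convex. We write $I(\omega\|\nu)=\int\|\nabla\log(\dd\omega/\dd\nu)\|^2\dd\omega$, and $W_2$ for the quadratic Wasserstein distance. The first two lemmas collect standard facts.

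\begin{lemma}[Strongly log-concave laws; see \citealp{BGL14,Che24}]\label{lem:slc}
Let $\nu\propto e^{-W}$ be $a$-strongly log-concave on $\R^d$.
\begin{enumerate}
\item The Poincar\'e, log-Sobolev and Talagrand inequalities hold:
\[
\Var_\nu f\le\tfrac1a\,\nu(\|\nabla f\|^2),\qquad \KL(\omega\|\nu)\le\tfrac1{2a}I(\omega\|\nu),\qquad W_2^2(\omega,\nu)\le\tfrac2a\KL(\omega\|\nu).
\]
\item If $f$ is $1$-Lipschitz and $t\ge0$, then $\nu(f-\nu(f)\ge t)\le e^{-at^2/2}$.
\item If $y_*$ minimizes $W$, then $\int\|y-y_*\|^2\dd\nu\le d/a$.
\item The law $\nu*N(0,tI_d)$ is $\frac a{1+at}$-strongly log-concave.
\item \textup{\citep{Caf00}} The law $\nu$ is the image of $\gamma$ under an $a^{-1/2}$-Lipschitz map.
\end{enumerate}
\end{lemma}

\begin{lemma}[Gaussian estimates; see \citealp{AT07,Ver18}]\label{lem:gaussfacts}
\leavevmode
\begin{enumerate}
\item If $y\sim\gamma$, then $\PP(\|y\|<\sqrt d/2)\le e^{-0.3d}$. For a unit vector $u$, the even moments of $\ip{\bar y}{u}$ are at most those of $N(0,1/d)$. In particular $\PP(|\ip{\bar y}u|\ge t)\le2e^{-dt^2/2}$.
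\item \textup{(Sudakov--Fernique and Borell--TIS.)} Let $(Z_t)$ be a continuous centered Gaussian process indexed by a compact subset of the ball of radius $2$ in $\R^D$. If $\E Z_t^2\le\sigma^2$ and $\E(Z_s-Z_t)^2\le\sigma^2\|s-t\|^2$, then
$\PP\big(\sup_t|Z_t|>\sigma(2\sqrt D+u)\big)\le2e^{-u^2/2}$ for $u\ge0$.
\end{enumerate}
\end{lemma}

We need cutoff functions around arbitrary sets, with bounds that do not depend on $d$. They come from the regularization of \citet{LL86}.

\begin{lemma}[Cutoff function]\label{lem:cutoff}
For a closed set $B\subseteq\R^d$ and $r>0$ there is a $C^1$ function $\psi_{B,r}:\R^d\to[0,1]$ that equals $1$ on $B$, vanishes where $\dist(\cdot,B)\ge r$, and satisfies
\[
\|\nabla\psi_{B,r}\|\le3/r,\qquad\Lip(\nabla\psi_{B,r})\le4/r^2 .
\]
Its gradient vanishes wherever its value is $0$ or $1$. It is even if $B=-B$.
\end{lemma}
\begin{proof}
Take $\psi=0$ if $B$ is empty. Otherwise let $f(z)=(1-\dist(z,B)^2/r^2)_+$ and
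\[
\psi(y)=\inf_z\big\{f(z)+2\|y-z\|^2/r^2\big\}.
\]
Then $0\le\psi\le f$. For $y\in B$ we have $f(z)\ge1-\|y-z\|^2/r^2$, so $\psi(y)=1$.

The function $\psi(y)-2\|y\|^2/r^2$ is an infimum of affine functions, hence concave. The function $f(z)+\|z\|^2/r^2$ is a supremum of convex functions. Therefore
\[
\psi(y)+2\|y\|^2/r^2=\inf_z\big\{f(z)+\|z\|^2/r^2+\|2y-z\|^2/r^2\big\}
\]
is a partial minimum of a jointly convex function, hence convex. These two facts imply that $\psi$ is $C^1$ with $\Lip(\nabla\psi)\le4/r^2$. A nonnegative function with this property satisfies $\|\nabla\psi\|^2\le8\psi/r^2$. The remaining claims are immediate.
\end{proof}

\section{Proofs of Theorems \ref{thm:gauss} and \ref{thm:main}}

\subsection{Proof of Theorem \ref{thm:gauss}}\label{sub:pfgauss}
Put $\rho=e^{-K-2}$ and $r=\rho\sqrt d$. Choose $\alpha=\alpha(K)\ge5$ so large that $b:=5\sqrt K+3\alpha/\rho$ satisfies $b\,e^{13K-\alpha/2}\le e^{-2}$. Define
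\[
\Phi=\alpha d\,\psi_{\{x_1,\dots,x_n\},r},\qquad\hat s(y)=-y+\nabla\Phi(y).
\]
Then $\hat s$ is the score of the law proportional to $e^\Phi\gamma$. It is $L$-Lipschitz with $L=1+4\alpha/\rho^2$.

\textbf{Accuracy:} Let $S$ be the union of the balls of radius $r$ around the $x_i$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so $\gamma(S)\le n(\rho\sqrt e)^d\le e^{-d}$. The error $\nabla\Phi$ vanishes off $S$ and has norm at most $3\alpha\sqrt d/\rho\le L\sqrt d$. This gives the first claim.

\textbf{Failure at all times:} Start the process at $x_i$. Let $\tau$ be its exit time from the ball $U$ of radius $r/2$ around $x_i$, and put $t_0=b^{-2}$. On $U$ we have $\|y\|\le5\sqrt{Kd}$, $\|\hat s\|\le b\sqrt d$ and $\Phi\ge\alpha d/2$, by Lemma \ref{lem:cutoff}.

Doob's inequality for $\exp(\|B_t\|^2/(4t_0))$ shows that $\sup_{t\le t_0}\|B_t\|\le4\sqrt{dt_0}$ except with probability $2^{d/2}e^{-4d}\le e^{-d}$. On this event the displacement up to time $\tau\wedge t_0$ is at most $(1+4\sqrt2)\sqrt d/b<r/2$. Hence $\PP(\tau\le t_0)\le e^{-d}$. In particular $\PP(X_T\notin S)\le e^{-d}$ for $T\le t_0$.

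For $T>t_0$, let $\varphi(y)=\PP(X_{T-t_0}\notin S\mid X_0=y)$. Invariance of $e^\Phi\gamma$ gives $\int\varphi e^\Phi\dd\gamma=\gamma(S^c)\le1$. Up to time $\tau\wedge t_0$, the Girsanov density of $X$ with respect to $x_i+\sqrt2B$ has second moment at most $\exp(b^2dt_0/2)=e^{d/2}$. By Cauchy--Schwarz,
\[
\big(\E[\varphi(X_{t_0});\tau>t_0]\big)^2
\le\frac{e^{d/2}}{(4\pi t_0)^{d/2}}\int_U\varphi\,\dd y
\le\big(b\,e^{13K-\alpha/2}\big)^d\int\varphi\,e^\Phi\dd\gamma\le e^{-2d}.
\]
The Markov property now gives $\PP(X_T\notin S)\le2e^{-d}$. Averaging over $i$ and testing on the set $S$ proves the second claim.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sub:pfmain}

\textbf{Parameters:} Let $c_0\in(0,1)$ be a sufficiently small universal constant, and put
\[
\ell=\lceil5k\rceil,\qquad q=2\ell+2,\qquad\lambda=\frac{c_0\delta^2d}{q^2},\qquad r=\sqrt{d/q}.
\]
The constants $C$ in this subsection do not depend on $c_0$. Since $12\le q\le14k$, we have $c_0\Delta/196\le\lambda\le c_0d$ and $r<0.3\sqrt d$. Once $c_0$ is fixed, we take the lower bound on $\Delta$ in the theorem to be large. We may then assume that $\lambda$ and $d$ exceed any given universal constant, and that
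\begin{equation}\label{eq:range}
q\le\sqrt d,\qquad\log n\le\sqrt d\log d,\qquad n^{1/\ell}\le d^{1/5}.
\end{equation}
In particular a factor $n$ can be absorbed into $e^{-cd}$.

Let $G$ be a standard Gaussian vector in $(\R^d)^{\otimes q}$. For $y\neq0$ define
\begin{equation}\label{eq:fields}
g(y)=\sqrt\lambda\,\ip{G}{\bar y^{\otimes q}},\qquad m_\bx(y)=\lambda\sum_{i=1}^n\ip{\bar y}{\bar x_i}^q .
\end{equation}
Both functions are even, bounded and smooth on $\R^d\setminus\{0\}$, and $g(y)\sim N(0,\lambda)$. For any function $F$ with these three properties, let
\[
N_F(y)=\max\big\{|F(y)|,\ r\|\nabla F(y)\|,\ r^2\|\nabla^2F(y)\|\big\}.
\]
We will use training sets that lie in
\[
\cG=\Big\{\bx:\ x_i\ne0\ \text{ and }\ \sum_{j\ne i}|\ip{\bar x_i}{\bar x_j}|^\ell\le1\ \text{ for all }i\Big\}.
\]

\begin{lemma}[Local regularity]\label{lem:local}
There is a universal constant $C_1$ such that the following hold.
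\begin{enumerate}
\item Fix $y_0$ with $\|y_0\|\ge\sqrt d/2$. With probability at least $1-e^{-d}$, we have $N_g\le\frac12C_1\sqrt{\lambda d}$ on the ball of radius $r$ around $y_0$.
\item If $\bx\in\cG$, then $N_{m_\bx}(y)\le\frac12C_1\sqrt{\lambda d}$ whenever $\|y\|\ge\sqrt d/5$. Moreover, for all $y\neq0$,
\begin{equation}\label{eq:mbound}
0\le m_\bx(y)\le2\lambda\max_i\ip{\bar y}{\bar x_i}^2\le2\lambda .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $\Psi(y)=\bar y^{\otimes q}$. We claim that
\begin{equation}\label{eq:Psi}
\|D^j\Psi(y)\|\le C(\sqrt q/\|y\|)^j\qquad(j=1,2,3).
\end{equation}
By polarization it is enough to differentiate $\Psi(y+te)$ at $t=0$ for a unit vector $e$. Identify a plane through $0$ containing $y$ and $e$ with $\mathbb C$. Then $\Psi(y+te)=\Gamma(\theta(t))$, where
\[
\theta(t)=\operatorname{Im}\log(y+te),\qquad \Gamma(\theta)=(\cos\theta,\sin\theta)^{\otimes q}.
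\]
We have $|\theta^{(j)}(0)|\le2\|y\|^{-j}$. Also $\ip{\Gamma(\theta)}{\Gamma(\theta')}=\cos^q(\theta-\theta')=\E e^{\mathrm i(\theta-\theta')\Sigma}$, where $\Sigma$ is a sum of $q$ independent random signs. Thus $\|\Gamma^{(j)}\|^2=\E\Sigma^{2j}\le15q^j$. The chain rule gives \eqref{eq:Psi}.

On the ball in question $\|y\|>\sqrt d/5$, so $\|D^j\Psi\|\le Cr^{-j}$ for $0\le j\le3$. For $j=0,1,2$ consider the Gaussian process
\[
(z,e)\mapsto r^j\ip{G}{D^j\Psi(y_0+rz)[e,\dots,e]},\qquad\|z\|\le1,\ \|e\|=1.
\]
It satisfies the hypotheses of Lemma \ref{lem:gaussfacts}(2) with $D=2d$ and $\sigma=C$. Take $u=3\sqrt d$ and a union bound over $j$.

(2) The Gram matrix of the tensors $\bar x_i^{\otimes\ell}$ has absolute row sums at most $2$, hence norm at most $2$. Writing $w_i(y)=\ip{\bar y}{\bar x_i}$, we get
\[
\sum_iw_i^{q-2}=\sum_i\ip{\bar y^{\otimes\ell}}{\bar x_i^{\otimes\ell}}^2\le2 .
\]
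This gives \eqref{eq:mbound}. We have $|w_i|\le1$, $\|\nabla w_i\|\le1/\|y\|$ and $\|\nabla^2w_i\|\le C/\|y\|^2$. Hence $\|\nabla m_\bx\|\le2\lambda q/\|y\|$ and $\|\nabla^2m_\bx\|\le C\lambda q^2/\|y\|^2$. For $\|y\|\ge\sqrt d/5$ it follows that $N_{m_\bx}\le C\lambda q\le C\sqrt{\lambda d}$, because $\lambda q^2\le d$.
\end{proof}

\textbf{Constructing the targets:} For $F$ as above, let $B_F$ be the closure of
\[
\{y:\|y\|\le\sqrt d/5\}\cup\{y:N_F(y)>C_1\sqrt{\lambda d}\}.
\]
Define a truncated function and two probability measures by
\[
F^\flat=(1-\psi_{B_F,r})F,\qquad\pi_F\propto e^{F^\flat}\gamma,\qquad\mu_F\propto e^F\gamma,
\]
with $F^\flat(0)=0$. The function $F^\flat$ is even, lies between $0$ and $F$, and has a locally Lipschitz gradient. On $B_F$ both $F^\flat$ and $\nabla F^\flat$ vanish, so $\nabla^2F^\flat=0$ almost everywhere on $B_F$. Off $B_F$ we apply the product rule and Lemma \ref{lem:cutoff}. For small $c_0$ this gives, on all of $\R^d$,
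\begin{equation}\label{eq:flat}
|F^\flat|\le C_1\sqrt{\lambda d}\le\frac d{2000},\quad\
\|\nabla F^\flat\|\le\Lambda:=4C_1\sqrt{\lambda q},\quad\
\Lip(\nabla F^\flat)\le11C_1q\sqrt{\frac\lambda d}\le\frac\delta2 .
\end{equation}
Consequently $\pi_F$ belongs to $\cP_\delta$, is centered and $\frac12$-strongly log-concave, and satisfies $\pi_F\le e^{d/1000}\gamma$.

\begin{lemma}[Typical training sets]\label{lem:G}
For every $F$ as above, $\pi_F^{\otimes n}(\cG^c)\le e^{-cd}$.
\end{lemma}
\begin{proof}
By the density bound and Lemma \ref{lem:gaussfacts}, each event $\|x_j\|<\sqrt d/2$ has probability at most $e^{-d/4}$. Condition on $x_i$ and let $R_i=(\sum_{j\ne i}|\ip{\bar x_i}{x_j}|^\ell)^{1/\ell}$. The variables $\ip{\bar x_i}{x_j}$ are centered and sub-Gaussian by Lemma \ref{lem:slc}(2). So \eqref{eq:range} gives
\[
\E[R_i\mid x_i]\le C\sqrt\ell\,n^{1/\ell}\le Cd^{9/20}\le\sqrt d/4 .
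\]
Since $\ell\ge2$, $R_i$ is a $1$-Lipschitz function of $(x_j)_{j\ne i}$. Hence $\PP(R_i>\sqrt d/2)\le e^{-d/64}$. If $R_i\le\sqrt d/2\le\|x_j\|$ for all $i,j$, then $\bx\in\cG$. A union bound finishes the proof.
\end{proof}

The next lemma shows that truncation has little effect, and it locates the mass of the target.

\begin{lemma}[Typical points]\label{lem:typical}
Fix $\bx\in\cG$, let $h=g+m_\bx$, and define the random set
\[
E=\{g^\flat\ne g\}\cup\{h^\flat\ne h\}\cup\{m_\bx>\lambda/100\}.
\]
With expectations taken over $G$,
\[
\E\,\TV(\mu_h,\pi_h)\le e^{-cd},\qquad\E\,\mu_h\big(E\cup\{|g-\lambda|>\lambda/2\}\big)\le e^{-c\lambda}.
\]
\end{lemma}
\begin{proof}
Fix $y$ with $\|y\|\ge\sqrt d/2$. By Lemma \ref{lem:local}, with probability at least $1-e^{-d}$ the open ball of radius $r$ around $y$ misses both $B_g$ and $B_h$. In that case $g^\flat(y)=g(y)$ and $h^\flat(y)=h(y)$. Together with \eqref{eq:mbound} and Lemma \ref{lem:gaussfacts}(1), this gives
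\[
\E\gamma(E)\le e^{-0.3d}+e^{-d}+2ne^{-d/400}\le e^{-d/500}.
\]
Hence $\E\pi_h(E)\le e^{-d/1000}$. By Jensen's inequality and $m_\bx\ge0$, we have $\gamma(e^h)\ge e^{\gamma(g)}$. For each $y$, the variable $g(y)-\gamma(g)$ is a centered Gaussian of variance at most $4\lambda$. Using $m_\bx\le2\lambda$ and Cauchy--Schwarz, we obtain for small $c_0$
\[
\E\mu_h(E)\le e^{2\lambda}\,\E\int_Ee^{g-\gamma(g)}\dd\gamma\le e^{6\lambda}\big(\E\gamma(E)\big)^{1/2}\le e^{-d/2000}.
\]
The densities of $\mu_h$ and $\pi_h$ are proportional on $E^c$. Therefore $\TV(\mu_h,\pi_h)\le\mu_h(E)+\pi_h(E)$, which proves the first claim.

For the second claim we bound $Z=\gamma(e^g)$ from below, by the usual combination of a second moment and concentration. We have $\E Z=e^{\lambda/2}$. By Lemma \ref{lem:gaussfacts}(1),
\[
\frac{\E Z^2}{(\E Z)^2}=\iint e^{\lambda\ip{\bar y}{\bar y'}^q}\gamma(\dd y)\gamma(\dd y')\le\iint e^{\lambda\ip{\bar y}{\bar y'}^2}\gamma(\dd y)\gamma(\dd y')\le(1-2\lambda/d)^{-1/2}\le2 .
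\]
The Paley--Zygmund inequality gives $\PP(Z\ge\frac12e^{\lambda/2})\ge\frac18$. Since $\log Z$ is a $\sqrt\lambda$-Lipschitz function of $G$, Gaussian concentration gives first $\E\log Z\ge\lambda/2-C\sqrt\lambda$ and then $\PP(Z<e^{0.48\lambda})\le e^{-c\lambda}$. When $Z\ge e^{0.48\lambda}$, we have
\[
\mu_h\big(\{|g-\lambda|>\lambda/2\}\setminus E\big)\le e^{-0.47\lambda}\int e^g\,\mathbf 1\{|g-\lambda|>\lambda/2\}\,\dd\gamma .
\]
The integral has expectation $e^{\lambda/2}\,\PP(|N(0,\lambda)|>\lambda/2)\le2e^{3\lambda/8}$. The second claim follows.
\end{proof}

\textbf{The planted experiment:} Let $S_\bx=\sum_i\bar x_i^{\otimes q}$ and $M=\lceil e^{\lambda/100}\rceil$. Draw the following objects independently:
\begin{itemize}
\item $\bx$, with density proportional to $\mathbf 1_\cG(\bx)\exp(\lambda\|S_\bx\|^2/2)$ with respect to $\gamma^{\otimes n}$;
\item standard Gaussian tensors $G_1,\dots,G_M$, with corresponding fields $g_1,\dots,g_M$ as in \eqref{eq:fields};
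\item an index $J$, uniform on $\{1,\dots,M\}$.
\end{itemize}
The first law is well defined, since $\|S_\bx\|\le n$ and since $\gamma^{\otimes n}(\cG)>0$ by Lemma \ref{lem:G} with $F=0$. Put $h_j=g_j+m_\bx$. The target is $\pi:=\pi_{h_J}$.

\begin{lemma}[The data are nearly i.i.d.]\label{lem:plant}
On an extension of the probability space there is $\bx'$ whose conditional law given $\pi$ is $\pi^{\otimes n}$, and such that $\PP(\bx'\ne\bx)\le e^{-cd}$.
\end{lemma}
\begin{proof}
Let $\Theta=G_J+\sqrt\lambda S_\bx$. Then $h_J(y)=\sqrt\lambda\ip\Theta{\bar y^{\otimes q}}$, so $h_J$ and $\pi$ are functions of $\Theta$ alone. With respect to $\dd\Theta\,\gamma^{\otimes n}(\dd\bx)$, the joint density of $(\Theta,\bx)$ is proportional to
\[
\mathbf 1_\cG(\bx)\exp\Big(\frac\lambda2\|S_\bx\|^2-\frac12\|\Theta-\sqrt\lambda S_\bx\|^2\Big)
=e^{-\|\Theta\|^2/2}\,\mathbf 1_\cG(\bx)\prod_{i=1}^ne^{h_J(x_i)} .
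\]
So the law of $\bx$ given $\Theta$ is $\mu_{h_J}^{\otimes n}$ conditioned on $\cG$. Its TV distance from $\pi^{\otimes n}$ is at most
\[
\mu_{h_J}^{\otimes n}(\cG^c)+n\,\TV(\mu_{h_J},\pi)\le\pi^{\otimes n}(\cG^c)+2n\,\TV(\mu_{h_J},\pi).
\]
The first term is at most $e^{-cd}$ by Lemma \ref{lem:G}. The second has expectation at most $2ne^{-cd}$, by Lemma \ref{lem:typical} applied conditionally on $(\bx,J)$. Take a maximal coupling conditionally on $\Theta$.
\end{proof}

\textbf{Constructing $\hat s$:} Define closed sets
\[
A_j=\big\{y:\ g_j^\flat(y)\ge\lambda/2,\ \ |h_j^\flat(y)|\le2\lambda,\ \ g_i^\flat(y)\le\lambda/4\text{ for all }i\ne j\big\}.
\]
Put $r_0=\lambda/(10\Lambda)$. If $y\in A_j$ and $y'\in A_i$ with $i\ne j$, then $g_j^\flat(y)-g_j^\flat(y')\ge\lambda/4$. By \eqref{eq:flat} this forces $\|y-y'\|\ge2.5\,r_0$. Thus the closed $r_0$-neighborhoods of the $A_j$ are disjoint. Set
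\[
\Phi=\sum_{j=1}^M\psi_{A_j,r_0}\,h_j^\flat,\qquad\hat s(y)=-y+\nabla\Phi(y).
\]
The index $J$ plays no part in this definition.

\textbf{Regularity of $\hat s$:} Near any point at most one term of $\Phi$ is nonzero, and $|h_j^\flat|\le3\lambda$ on the $r_0$-neighborhood of $A_j$. So $\Phi$ is bounded, and $\hat s$ is the score of the law proportional to $e^\Phi\gamma$. By Lemma \ref{lem:cutoff} and \eqref{eq:flat},
\[
\|\nabla\Phi\|\le\frac{9\lambda}{r_0}+\Lambda=91\Lambda,\qquad
\Lip(\nabla\Phi)\le\frac{12\lambda}{r_0^2}+\frac{6\Lambda}{r_0}+1\le\frac{C\Lambda^2}\lambda+1\le Cq .
\]
Hence $\hat s$ is $Ck$-Lipschitz.

\textbf{Accuracy:} On $A_j$ we have $\nabla\Phi=\nabla h_j^\flat$. Also $\Lambda\le4C_1\sqrt{c_0d}$. For small $c_0$ it follows that
\begin{equation}\label{eq:error}
\|\hat s-\nabla\log\pi\|\le92\Lambda\,\mathbf 1_{A_J^c}\le\sqrt d\;\mathbf 1_{A_J^c}.
\end{equation}
To bound $\pi(A_J^c)$, condition on $\bx$ and on $J=j$. Let $E_j$ be the set of Lemma \ref{lem:typical} for the field $g_j$. Since $g_i^\flat>\lambda/4$ implies $g_i>\lambda/4$,
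\[
A_j^c\subseteq E_j\cup\{|g_j-\lambda|>\lambda/2\}\cup\bigcup_{i\ne j}\{g_i>\lambda/4\},
\]
apart from the origin. For $i\ne j$ the field $g_i$ is independent of $\mu_{h_j}$, so $\E\mu_{h_j}(g_i>\lambda/4)\le e^{-\lambda/32}$. Both parts of Lemma \ref{lem:typical} now give
\begin{equation}\label{eq:mass}
\E\,\pi(A_J^c)\le e^{-cd}+e^{-c\lambda}+Me^{-\lambda/32}\le e^{-2c_1\lambda}
\end{equation}
for a universal $c_1\in(0,1/200]$. By Markov's inequality, $\pi(A_J^c)\le e^{-c_1\lambda}$ with probability at least $1-e^{-c_1\lambda}$. On this event \eqref{eq:error} bounds the $L^p$ error by $\sqrt d\,e^{-c_1\lambda/p}$ for all $p\ge1$.

\textbf{Failure of all samplers:} Let $\omega=\cA(\bx,\hat s)$. The measure $\omega$ and the disjoint sets $A_1,\dots,A_M$ are functions of $(\bx,G_1,\dots,G_M)$, which is independent of $J$. Therefore
\[
\E\,\omega(A_J)=\frac1M\,\E\sum_{j=1}^M\omega(A_j)\le\frac1M\le e^{-2c_1\lambda}.
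\]
We have $1-\TV(\omega,\pi)\le\pi(A_J^c)+\omega(A_J)$. By \eqref{eq:mass} and Markov's inequality, $\TV(\omega,\pi)\ge1-e^{-c_1\lambda}$ with probability at least $1-2e^{-c_1\lambda}$.

\textbf{Passing to exactly i.i.d.\ data:} Take $\bx'$ from Lemma \ref{lem:plant}. Let $\hat s'=\hat s$ if $\bx'=\bx$ and $\pi(A_J^c)\le e^{-c_1\lambda}$, and let $\hat s'=\nabla\log\pi$ otherwise. In the triple $(\pi,\bx',\hat s')$ the data are exactly i.i.d.\ given $\pi$, and the accuracy and regularity claims hold almost surely. This triple equals $(\pi,\bx,\hat s)$ except with probability $e^{-cd}+e^{-c_1\lambda}$, so the lower bound on TV carries over. Since $\lambda\ge c_0\Delta/196$ and $\Delta$ is large, Theorem \ref{thm:main} follows.\qed

\section{Proofs for Subsection \ref{sub:upper}}\label{sec:pfupper}

In this section $a=1-\delta$ and $\rho=a/4$, and constants may depend on a lower bound for $a$. Every law in $\cP_\delta$ is $a$-strongly log-concave and has a $2$-Lipschitz score. We use the R\'enyi divergence of order $1+\rho$,
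\[
\cR(\nu\|\pi)=\frac1\rho\log\int\Big(\frac{\dd\nu}{\dd\pi}\Big)^{1+\rho}\dd\pi .
\]
It dominates $\KL(\nu\|\pi)$ and satisfies the data processing inequality. The plan is to learn $\hat\nu$ with $\cR(\hat\nu\|\pi)\le C(1+\Delta)$ and to use it as a warm start.

\subsection{Divergences and the variance of the log-likelihood ratio}
The first lemma runs the heat flow on both measures at once, as in \citet{CCSW22}.

\begin{lemma}\label{lem:klvar}
If $\nu\propto e^{-W}$ and $\pi\propto e^{-V}$ belong to $\cP_\delta$, then $\KL(\nu\|\pi)\le192\,a^{-2}\,\Var_\nu(V-W)$.
\end{lemma}
\begin{proof}
Let $f=V-W$, shifted so that $\nu(f)=0$, and let $v=\Var_\nu f$. Let $\nu_t,\pi_t$ be the convolutions with $N(0,tI_d)$, and put $D(t)=\KL(\nu_t\|\pi_t)$. The function $D$ is continuous at $0$, by lower semicontinuity and data processing. For $t>0$, let
\[
\nu^y(\dd z)\propto e^{-W(z)-\|z-y\|^2/(2t)}\dd z,
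\]
define $\pi^y$ in the same way, and put $u_t(y)=\nu^y(f)$. The densities $\nu_t$, $\pi_t$ and $u_t\nu_t$ solve the heat equation. Integration by parts gives
\begin{equation}\label{eq:heat}
D'(t)=-\tfrac12I(\nu_t\|\pi_t),\qquad\frac{\dd}{\dd t}\nu_t(u_t^2)=-\nu_t(\|\nabla u_t\|^2).
\end{equation}
There are no boundary terms, since all factors grow polynomially and $\nu_t$ has Gaussian tails. The first identity and Lemma \ref{lem:slc}(1),(4) give $D(t)\le D(0)/(1+at)$. The second gives $\int_0^\infty\nu_t(\|\nabla u_t\|^2)\,\dd t\le v$.

Integrating by parts in $z$ shows that $\nabla\log\nu_t(y)=-\nu^y(\nabla W)$, that $\nabla\log\pi_t(y)=-\pi^y(\nabla V)$, and that $\nu^y(\nabla f)=\nabla u_t(y)+\Cov_{\nu^y}(f,\nabla W)$. Hence
\[
\nabla\log\frac{\nu_t}{\pi_t}(y)=\big[\pi^y(\nabla V)-\nu^y(\nabla V)\big]+\nabla u_t(y)+\Cov_{\nu^y}(f,\nabla W).
\]
Both $\nu^y$ and $\pi^y$ are $\frac1t$-strongly log-concave. By Talagrand's inequality, the first term has squared norm at most $8t\,\KL(\nu^y\|\pi^y)$. By the Poincar\'e inequality, the last has squared norm at most $4t\,\Var_{\nu^y}f$. Average over $y\sim\nu_t$, using the chain rule for KL and the law of total variance:
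\[
I(\nu_t\|\pi_t)\le3\big(8tD(0)+\nu_t(\|\nabla u_t\|^2)+4tv\big).
\]
Now integrate \eqref{eq:heat} up to $\tau=a/24$:
\[
\frac{a\tau}2D(0)\le D(0)-D(\tau)\le6\tau^2D(0)+\frac32(1+2\tau^2)v\le\frac{a\tau}4D(0)+2v .
\]
Rearranging proves the lemma.
\end{proof}

\begin{lemma}\label{lem:compare}
For $\nu,\pi$ as in Lemma \ref{lem:klvar},
\[
\max\{\cR(\nu\|\pi),\cR(\pi\|\nu)\}\le C\min\{\Var_\nu(V-W),\KL(\pi\|\nu)\}.
\]
\end{lemma}
\begin{proof}
Put $f=V-W$. For $\theta\in[-\rho,1+\rho]$, let $\omega_\theta\propto e^{-W-\theta f}$ and $H(\theta)=\log\int e^{-W-\theta f}$. Since $(1+2\rho)\delta\le(1+\delta)/2$, all these laws lie in $\cP_{(1+\delta)/2}$. Let $\theta_*$ minimize $H''(\theta)=\Var_{\omega_\theta}f$ over $[0,1]$. By Lemma \ref{lem:klvar}, for all $\theta\in[-\rho,1+\rho]$,
\[
\tilde H(\theta):=H(\theta)-H(\theta_*)-H'(\theta_*)(\theta-\theta_*)=\KL(\omega_{\theta_*}\|\omega_\theta)\in[0,\,CH''(\theta_*)].
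\]
We have $\rho\,\cR(\nu\|\pi)=H(-\rho)-(1+\rho)H(0)+\rho H(1)$. This expression is unchanged when $H$ is replaced by $\tilde H$, so $\cR(\nu\|\pi)\le CH''(\theta_*)$. The same argument at the other end of the interval bounds $\cR(\pi\|\nu)$. Finally, $H''(\theta_*)\le H''(0)=\Var_\nu f$, and $\KL(\pi\|\nu)=\int_0^1\theta H''(\theta)\,\dd\theta\ge\frac12H''(\theta_*)$.
\end{proof}

\subsection{Learning the initialization}
Let $\cK$ be the set of potentials $W$ of laws in $\cP_\delta$ with $W(0)=0$ and $\|\nabla W(0)\|\le8\sqrt{d/a}$. This set is convex. Write $\nu_W\propto e^{-W}$. For $W\in\cK$,
\begin{equation}\label{eq:growth}
|W(y)|+\|\nabla W(y)\|^2\le C(d+\|y\|^2),\qquad\int e^{\|y\|^2/(Cd)}\,\nu_W(\dd y)\le2 .
\end{equation}
The second bound follows from Lemma \ref{lem:slc}(2),(3), because the minimizer of $W$ has norm at most $C\sqrt d$.

The next proof uses Hermite truncation, as in \citet{BK25}, and transfers it along a Lipschitz map, as in \citet{Mil18}. The resulting net depends on a reference measure. A descent of Frank--Wolfe type removes this dependence.

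\begin{lemma}\label{lem:net}
For every integer $b\ge1$ there is a set $\cN\subseteq\cK$ with $\log|\cN|\le Cd^4(d+1)^b\log d$ such that
\[
\min_{W\in\cN}\KL(\nu_V\|\nu_W)\le C(1+\delta^2d/b^2)\qquad\text{for all }V\in\cK .
\]
\end{lemma}
\begin{proof}
\textbf{A net for one reference measure:} Fix $W\in\cK$, and let $\mathsf T$ be an $a^{-1/2}$-Lipschitz map sending $\gamma$ to $\nu_W$. Let $\Pi$ be the orthogonal projection in $L^2(\gamma)$ onto polynomials of degree less than $b$. Its range has dimension at most $(d+1)^{b-1}$. For locally Lipschitz $f\in L^2(\nu_W)$, the Hermite expansion of $f\circ\mathsf T$ gives
\[
\nu_W(f^2)\le\|\Pi(f\circ\mathsf T)\|^2_{L^2(\gamma)}+\frac1{ab}\,\nu_W(\|\nabla f\|^2).
\]
Define the linear map $Qf=\big(\Pi(f\circ\mathsf T),\Pi(\partial_1f\circ\mathsf T),\dots,\Pi(\partial_df\circ\mathsf T)\big)$. For $U,V\in\cK$, apply the inequality to $V-U$ and then to each of its partial derivatives. Since $\|\nabla^2(V-U)\|_F^2\le4\delta^2d$ almost everywhere, we get
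\[
\nu_W\big((V-U)^2\big)\le\frac1a\|QV-QU\|^2+\frac{4\delta^2d}{a^2b^2}.
\]
By \eqref{eq:growth}, $Q(\cK)$ lies in a Euclidean ball of radius $Cd$ and dimension at most $(d+1)^b$. Choose a maximal $1$-separated subset of $Q(\cK)$ and one preimage of each of its points. This gives $\cN_W\subseteq\cK$ with $\log|\cN_W|\le C(d+1)^b\log d$, such that every $V\in\cK$ has some $U\in\cN_W$ with
\begin{equation}\label{eq:localnet}
\Var_{\nu_W}(V-U)\le v_0:=\frac1a+\frac{4\delta^2d}{a^2b^2}.
\end{equation}

\textbf{Descent:} Fix $V\in\cK$ and suppose that $v:=\Var_{\nu_W}(V-W)>4v_0$. Take $U$ as in \eqref{eq:localnet}. For $t\in[0,1]$ let $W_t=W+t(U-W)\in\cK$ and $\phi(t)=\KL(\nu_{W_t}\|\nu_V)$. Differentiation gives $\phi'(t)=-\Cov_{\nu_{W_t}}(U-W,V-W_t)$. Therefore
\[
\phi'(0)\le-v+\sqrt{v_0v}\le-v/2\le-2 .
\]
The second derivative is the sum of a variance and a third mixed central moment of differences of members of $\cK$. By \eqref{eq:growth}, $|\phi''|\le C_2d^3$ on $[0,1]$ for some $C_2\ge1$. With $t_0=1/(C_2d^3)$, we conclude that $\phi(t_0)\le\phi(0)-t_0$.

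Start from $W=\|y\|^2/2$. The log-Sobolev inequality and \eqref{eq:growth} give $\KL(\gamma\|\nu_V)\le Cd$. So after at most $Cd^4$ moves of the form $W\to W+t_0(U-W)$ with $U\in\cN_W$, we reach some $W$ with $\Var_{\nu_W}(V-W)\le4v_0$. For this $W$, Lemma \ref{lem:compare} gives $\KL(\nu_V\|\nu_W)\le Cv_0$. Let $\cN$ be the set of all potentials reachable from $\|y\|^2/2$ in that many moves or fewer. It does not depend on $V$, and it has the stated size.
\end{proof}

\begin{lemma}\label{lem:warm}
There is an estimator $\hat\nu=\hat\nu(\bx)\in\cP_\delta$ such that, for every $\pi\in\cP_\delta$, we have $\cR(\hat\nu\|\pi)\le C(1+\Delta)$ with probability at least $1-2e^{-d}$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:compare} it suffices to bound $\KL(\pi\|\hat\nu)$. The distance between the mean of $\pi$ and the average of $x_1,\dots,x_d$ has expectation at most $a^{-1/2}$, and it is a $d^{-1/2}$-Lipschitz function of these samples. So it is at most $3a^{-1/2}$ with probability at least $1-e^{-d}$. Condition on such $x_1,\dots,x_d$, and translate so that their average is $0$. Write $\pi\propto e^{-V}$ with $V(0)=0$. Since $\pi(\nabla V)=0$, we have $\|\nabla V(0)\|\le2\int\|y\|\,\dd\pi\le8\sqrt{d/a}$. Thus $V\in\cK$.

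Suppose first that $k<20$, or that $d$ is below a suitable constant. Take $\hat\nu=\gamma$. The log-Sobolev inequality for $\gamma$ and the Poincar\'e inequality for $\pi$ give
\[
\KL(\pi\|\gamma)\le\frac12\int\|\nabla V(y)-y\|^2\dd\pi\le\frac{9+\delta^2d}{2a}\le C(1+\Delta).
\]

Otherwise apply Lemma \ref{lem:net} with $b=\min\{\lfloor k\rfloor-10,d\}$. Then $\delta^2d/b^2\le C(1+\Delta)$, $\log|\cN|\le d^{b+5}$, and $n-d\ge\frac12d^{b+10}$. Let $\hat\nu$ maximize the likelihood of $x_{d+1},\dots,x_n$ over $\{\nu_W:W\in\cN\}$. By \eqref{eq:growth}, each $W(x_i)$ has sub-exponential norm at most $Cd$. By Bernstein's inequality \citep[Section 2.8]{Ver18}, the empirical mean of $W$ is within $1$ of $\pi(W)$ for all $W\in\cN$, except with probability
\[
2|\cN|\exp(-c(n-d)/d^2)\le e^{-d}.
\]
On this event $\KL(\pi\|\hat\nu)\le\min_{W\in\cN}\KL(\pi\|\nu_W)+2\le C(1+\Delta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
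Work on the event of Lemma \ref{lem:warm}, and put $R=\cR(\hat\nu\|\pi)\le C(1+\Delta)\le Cd$. The first claim follows from the Bretagnolle--Huber inequality $1-\TV\ge\frac12e^{-\KL}$. For the second we use the coupling argument of \citet{LLT22}.

\textbf{The exact diffusion:} Let $s=\nabla\log\pi$, and let $Y_t$ solve \eqref{eq:LD} with drift $s$ and $Y_0\sim\hat\nu$. The log-Sobolev inequality gives $\KL(\cL(Y_t)\|\pi)\le e^{-2at}R$. By Pinsker's inequality, $\TV(\cL(Y_T),\pi)\le\varepsilon/4$ for $T=C\log(d/\varepsilon)$. Talagrand's inequality and $\pi(\|s\|^2)\le2d$ give $\E\|s(Y_t)\|^2\le Cd$ for all $t$. Hence $\E\|Y_t-Y_{t'}\|^2\le Cd\,|t-t'|$ when $|t-t'|\le1$.

\textbf{A repaired estimate:} For a large constant $C_3$, put
\[
N=\lceil C_3dT^2/\varepsilon^2\rceil,\qquad\eta=T/N,\qquad\zeta^2=\varepsilon^2/(C_3T).
\]
Let $E=\{\|\hat s-s\|>\zeta\}$. Let $\tilde s$ equal $s$ on $E$ and $\hat s$ elsewhere, and let $\tilde X_j$ be ULA driven by $\tilde s$ and started from $\hat\nu$. Apply Girsanov's theorem on each step, and then the chain rule for KL:
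\[
\KL\big(\cL((Y_{j\eta})_{j\le N})\,\big\|\,\cL((\tilde X_j)_{j\le N})\big)
\le\frac14\int_0^T\E\big\|s(Y_t)-\tilde s(Y_{\eta\lfloor t/\eta\rfloor})\big\|^2\dd t\le CT(\eta d+\zeta^2).
\]
For $C_3$ large, the laws of the two sequences are therefore within $\varepsilon/4$ in TV.

\textbf{Avoiding the set $E$:} Suppose the $L^p$ error is at most $(\varepsilon/d)^{C_4}e^{-C_4\Delta/p}$. For $C_4$ large we have $(\varepsilon/d)^{C_4}\le\zeta$. Since $p\ge1$, Markov's inequality then gives $\pi(E)\le\zeta^{-1}(\varepsilon/d)^{C_4}e^{-C_4\Delta}$. By data processing, $\cR(\cL(Y_t)\|\pi)\le R$. H\"older's inequality yields
\[
\PP(Y_{j\eta}\in E\text{ for some }j<N)\le N\big(e^R\pi(E)\big)^{\rho/(1+\rho)}\le\varepsilon/4
\]
for $C_4$ large, because $N$ and $\zeta^{-1}$ are bounded by fixed powers of $d/\varepsilon$. So $\tilde X$ visits $E$ before step $N$ with probability at most $\varepsilon/2$.

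Run ULA driven by $\hat s$ with the same starting point and noise as $\tilde X$. The two chains agree through step $N$ unless $\tilde X$ visits $E$ earlier. Therefore
\[
\TV(\cL(X_N),\pi)\le\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon4=\varepsilon,
\]
which proves Theorem \ref{thm:upper}.\qed

\end{document}
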